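# A short proof that the lifted two-row mixing inequality is extreme

Claude

*Autonomous unpublished manuscript*

**Abstract**

For right-hand sides with $0<r_1<r_2<1$ and $r_1+r_2\le 1$, Dey and Wolsey lifted one integer variable into the two-row mixing inequality and filled in the others. They proved that the result is extreme for the two-row mixed integer infinite group relaxation. We give a short, self-contained proof of this theorem, in which a sorting argument and the reflection of a box replace the subdivision of the group into regions. With a different choice of lifted variable, the same proof also covers $r_1+r_2>1$.

**Keywords:** mixed integer programs, mixing inequalities, lifting, infinite group relaxations.

## 1 Introduction

The two-row mixing inequality has strong coefficients on the continuous variables, but its trivial extension to the integer variables is not minimal. Dey and Wolsey [5] showed that lifting a single well-chosen variable repairs this. Our purpose is to give a simple proof of their result. We first fix notation and recall the earlier proofs.

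Let $I^2=\mathbb R^2/\mathbb Z^2$, and let $\mathbb P:\mathbb R^2\to I^2$ be the quotient map. For nonzero $r\in I^2$, the relaxation $MI(I^2,\mathbb R^2,r)$ of Gomory and Johnson [7, 9] consists of the pairs $(x,y)$ such that

1. $x:I^2\to\mathbb Z_+$ and $y:\mathbb R^2\to\mathbb R_+$ are finitely supported,
2. $\sum_u u\,x(u)+\mathbb P\big(\sum_w w\,y(w)\big)=r$.

A pair of nonnegative functions $(\phi,\pi)$ is *valid* if every solution satisfies
$$\sum_u\phi(u)x(u)+\sum_w\pi(w)y(w)\ge1 .$$
Solutions that give equality are *tight*. A valid pair is *minimal* if no other valid pair lies pointwise below it. It is *extreme* if it is not the midpoint of two distinct valid pairs.

The result in question is Theorem 23 of [5]. Let $0<r_1<r_2<1$ and $r_1+r_2\le1$, and put $a=(1+\frac{r_1-r_2}{2},\frac{r_1+r_2}{2})$. Then lifting $x(a)$ into the mixing inequality of Günlük and Pochet [8], followed by fill-in, gives an extreme inequality $(\phi^a,\pi^{\mathrm{MIX}})$.

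The proof in [5] computes the lifting coefficient by enumeration and describes $\phi^a$ on eight polygons. It checks the symmetry condition $\phi^a(u)+\phi^a(r-u)=1$ polygon by polygon, and concludes using theorems from [4, 6, 7, 9]. Basu, Dey and Paat [3] later showed geometrically that one lifted coefficient determines the minimal lifting for the mixing triangles. They develop a theory of fixing regions based on lattice-free pyramids in one more dimension, and show that for these triangles the fixing region is the whole plane.

The proof below uses no outside theorem and needs no subdivision or covering of the plane. Its starting point is that the trivial fill-in function takes the value 1 at a second point $r'$, and that each $u\in I^2$ satisfies the symmetry condition with respect to $r$ or to $r'$. This confines any failure of symmetry to the image of a box in $\mathbb R^3$. The map $u\mapsto r-u$ reflects the box in its centre, and lifting $x(a)$ takes care of one half of the box. That is enough.

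Several ingredients come from earlier work. The point $a$, its coefficient, and the use of $2a$ to bound the lifting problem are from [5]. The six vectors of Section 3 and the sorting argument are a real-weighted version of the description of local maxima for Laplacian lattices by permutations and parking functions [1, 10]. The three of them that represent $r$ correspond to the parallelograms of the lifting region in [2, 6]. The last step is the usual argument with tight solutions, which here replaces the appeal to [4, 6].

Section 2 defines the functions, and Section 3 proves two bounds for the trivial fill-in function. Section 4 proves the theorem and extends it to all $0<r_1<r_2<1$.

## 2 Basics of Mixing and Lifting

Throughout, $0<r_1<r_2<1$. Rationality of $r$ is not needed.

### 2.1 Fill-in functions of the mixing inequality

Put
$$c_0=1-r_2,\qquad c_1=r_1,\qquad c_2=r_2-r_1,\qquad D=c_0c_1+c_1c_2+c_2c_0 .$$
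The $c_i$ are positive and sum to 1. The continuous variables of the two-row mixing set have columns $w^0=(1,1)$, $w^1=(-1,0)$ and $w^2=(0,-1)$. For $z=(z_0,z_1,z_2)\in\mathbb R^3$, write
$$Wz=\sum_i z_iw^i=(z_0-z_1,\;z_0-z_2),\qquad [z]=\mathbb P(Wz),\qquad \ell(z)=\frac1D\sum_i c_iz_i .$$
We say that $z$ *represents* $u\in I^2$ if $z\ge0$ and $[z]=u$, and we call $\ell(z)$ its *cost*. The mixing inequality states that $\ell(z)\ge1$ whenever $z$ represents $r$. Its fill-in functions $\pi=\pi^{\mathrm{MIX}}$ and $\phi=\phi^{\mathrm{MIX}}$ are
$$\pi(w)=\min\{\ell(z)\mid z\ge0,\ Wz=w\},\qquad \phi(u)=\min\{\ell(z)\mid z\text{ represents }u\}.$$
The minima exist because the feasible sets are closed and nonempty, and $\ell$ has compact sublevel sets on $\mathbb R^3_+$.

Let $e^0,e^1,e^2$ be the unit vectors of $\mathbb R^3$, and let $\mathbf 1$ be their sum. The following facts are immediate.

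1. $[z]=[z']$ if and only if $z-z'\in\mathbb Z^3+\mathbb R\mathbf 1$.
2. Adding $\theta\mathbf 1$ to $z$ preserves $Wz$ and adds $\theta/D$ to the cost. Hence $u$ has a representative of every cost $s\ge\phi(u)$, and a cheapest one has a zero coordinate. Likewise, $\pi(w)=\ell(z)$ for the unique $z\ge0$ that has a zero coordinate and satisfies $Wz=w$.
3. $\phi$ is subadditive, $\pi$ is sublinear, and $\phi(u)=\min\{\pi(w)\mid\mathbb P(w)=u\}$.

### 2.2 Lifting one variable

For $a\in I^2$, the lifting coefficient and the lifted function of [5] are
$$\gamma=\sup_{n\in\mathbb Z,\ n\ge1}\frac{1-\phi(r-na)}{n},\qquad \phi^a(u)=\inf_{n\in\mathbb Z_+}\{n\gamma+\phi(u-na)\}. \tag{1}$$

## 3 Bounds for the Trivial Fill-in Function

For each ordering $(i,j,k)$ of $\{0,1,2\}$, let $v^{ijk}\in[0,1)^3$ be the vector with coordinates
$$v_i=0,\qquad v_j=c_i,\qquad v_k=c_i+c_j .$$
All six vectors have cost 1. Since $v^{jki}=v^{ijk}+e^i-c_i\mathbf 1$, shifting the ordering cyclically does not change the point represented. Now $v^{210}=(c_1+c_2,c_2,0)$ and $v^{201}=(c_2,c_2+c_0,0)$. Therefore

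- $v^{021},v^{102},v^{210}$ represent $\mathbb P(c_1,c_1+c_2)=r$,
- $v^{012},v^{120},v^{201}$ represent $r':=\mathbb P(-c_0,c_2)$.

**Proposition 1.** $\phi(r)=\phi(r')=1$.

*Proof.* Let $z$ be a cheapest representative of $r$ or of $r'$, and let $z_i=0$. One of the six vectors, say $v$, represents the same point and has $v_i=0$. By Fact 1, $z-v$ is integral. Its coordinates exceed $-1$, so $z\ge v$. Hence $v$ is also a cheapest representative. $\square$

**Proposition 2.** *For every $u\in I^2$, either $\phi(u)+\phi(r-u)\le1$ or $\phi(u)+\phi(r'-u)\le1$.*

*Proof.* Let $z$ be a cheapest representative of $u$. Order the indices so that $z_i\le z_j\le z_k$, and put $v=v^{ijk}$. We show that $z\le v$.

Suppose that $z_m>v_m$. Let $J$ be the set of indices preceding $m$ in $(i,j,k)$, so that $v_m=\sum_{h\in J}c_h<1$. With $\theta=\min\{z_m,1\}$, the vector
$$z+\sum_{h\in J}e^h-\theta\mathbf 1$$
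is nonnegative and represents $u$. Its cost is $\ell(z)+(v_m-\theta)/D<\ell(z)$, a contradiction.

Thus $v-z$ represents $r-u$ or $r'-u$, and its cost is $1-\phi(u)$. $\square$

## 4 Strength of the Lifted Mixing Inequality

Define
$$b=r-r'=\mathbb P(-c_2,c_1),\qquad t=(t_0,t_1,t_2)=(c_2,c_0,c_1).$$
Substituting, and using $c_0+c_1+c_2=1$, gives
$$b+[t]=r',\qquad \ell(t)=1, \tag{2}$$
$$b+[t_0e^0]=[c_0e^2],\qquad b+[t_1e^1]=[c_1e^0],\qquad b+[t_2e^2]=[c_2e^1]. \tag{3}$$
In each equation of (3), the two bracketed vectors have the same cost.

Until Corollary 6 we assume that $r_1+r_2\le1$, that is, $c_0\ge c_1$. The point chosen in [5] is
$$a=\Big(1+\frac{r_1-r_2}2,\ \frac{r_1+r_2}2\Big)=b+\big[\tfrac12t_0e^0\big].$$
Put
$$\lambda=\ell\big(\tfrac12t_0e^0\big)=\frac{c_0c_2}{2D}.$$

### 4.1 Validity of $\phi^a$

**Proposition 3.** *We have $\gamma=\lambda$ and*
$$\phi^a(u)=\min\{\phi(u),\ \lambda+\phi(u-a)\}\qquad\forall u\in I^2. \tag{4}$$
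*Moreover, $\phi^a$ is subadditive, $\phi^a(r)=1$, and $(\phi^a,\pi)$ is valid.*

*Proof.* Claim 1: $\phi(2a)\le2\lambda$. The point $2a=\mathbb P(-c_2,2c_1+c_2)$ is represented by $(0,c_2,c_0-c_1)$, which has cost $2\lambda$. This is the only use of $c_0\ge c_1$.

Claim 2: $\lambda+\phi(r-a)=1$. We have $r-a=r'-[\frac12t_0e^0]$. Subadditivity and Proposition 1 give $1=\phi(r')\le\lambda+\phi(r-a)$. Conversely, $v^{201}-\frac12t_0e^0$ represents $r-a$ and has cost $1-\lambda$.

By Claim 1 and subadditivity, $n\lambda+\phi(u-na)$ cannot decrease when $n$ is replaced by $n+2$. Its infimum over $n\in\mathbb Z_+$ is therefore attained at $n=0$ or $n=1$. For $u=r$ both values equal 1, by Proposition 1 and Claim 2. Thus $n\lambda+\phi(r-na)\ge1$ for all $n\in\mathbb Z_+$, with equality at $n=1$. This proves $\gamma=\lambda$, formula (4), and $\phi^a(r)=1$.

By (1), $\phi^a$ inherits subadditivity from $\phi$. Also $\phi^a(\mathbb P(w))\le\pi(w)$, and $\pi$ is sublinear. So the left-hand side of the inequality is at least $\phi^a(r)=1$ at every solution. $\square$

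### 4.2 Symmetry of $\phi^a$

**Proposition 4.** $\phi^a(u)+\phi^a(r-u)=1$ *for all $u\in I^2$.*

*Proof.* Claim: Let $z\ge0$. If $z_0\ge t_0/2$, or if $z_i\ge t_i$ for some $i$, then $\phi^a(b+[z])\le\ell(z)$.

In the first case, $z-\frac12t_0e^0$ represents $b+[z]-a$ and has cost $\ell(z)-\lambda$, so (4) applies. In the second case, write $b+[z]=(b+[t_ie^i])+[z-t_ie^i]$. By (3), this point has a representative of cost $\ell(z)$, and $\phi^a\le\phi$. This proves the claim.

Proposition 3 gives $\phi^a(u)+\phi^a(r-u)\ge1$. Suppose that the inequality is strict, and choose $s$ with
$$1-\phi^a(r-u)<s<\phi^a(u). \tag{5}$$
Apply Proposition 2 to the point $r-u$. Its first alternative is excluded because $\phi\ge\phi^a$. Since $r'-(r-u)=u-b$, the second gives
$$\phi(u-b)\le1-\phi(r-u)<s .$$
By Fact 2, there is $z\ge0$ with $u=b+[z]$ and $\ell(z)=s$. As $\phi^a(u)>s$, the claim forces $z\le t$ and $z_0<t_0/2$.

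The reflected vector $t-z$ is then nonnegative and satisfies $(t-z)_0>t_0/2$. By (2),
$$r-u=r'-[z]=b+[t-z].$$
The claim now yields $\phi^a(r-u)\le\ell(t-z)=1-s$, contradicting (5). $\square$

### 4.3 Extremality of $(\phi^a,\pi^{\mathrm{MIX}})$

**Theorem 5** (Dey and Wolsey [5]). *Let $0<r_1<r_2<1$ and $r_1+r_2\le1$, and let $a=(1+\frac{r_1-r_2}2,\frac{r_1+r_2}2)$. Then $(\phi^a,\pi^{\mathrm{MIX}})$ is minimal and extreme for $MI(I^2,\mathbb R^2,r)$.*

*Proof.* The pair is valid by Proposition 3. Let $(\phi',\pi')$ be a valid pair that either lies below $(\phi^a,\pi)$ or is one of two valid pairs with midpoint $(\phi^a,\pi)$. In both cases, every solution tight for $(\phi^a,\pi)$ is tight for $(\phi',\pi')$. With $\delta=\phi'-\phi^a$ and $\varepsilon=\pi'-\pi$, each such solution satisfies
$$\sum_u\delta(u)x(u)+\sum_w\varepsilon(w)y(w)=0. \tag{6}$$
It suffices to show that $\delta$ and $\varepsilon$ vanish. In the solutions below, amounts are added when two columns coincide.

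Claim 1: $\varepsilon(w^h)=0$ for $h=0,1,2$. By Fact 2, $\pi(w^h)=\ell(e^h)$. So each $v\in\{v^{021},v^{102},v^{210}\}$ gives a tight solution that uses $v_h$ units of $w^h$ for each $h$. The $3\times3$ matrix with these rows has zero diagonal and positive entries elsewhere, so its determinant is positive. The claim follows from (6).

Claim 2: $\varepsilon(w)=0$ for all $w$. Write $w=Wz$ with $z\ge0$ and some $z_i=0$, so that $\pi(w)=\ell(z)$. Among the three vectors of Claim 1, take $v$ with $v_i=0$. Its other coordinates are positive, so $\theta z\le v$ for some $\theta>0$. Using $\theta$ units of $w$ and $v_h-\theta z_h$ units of each $w^h$ gives a tight solution. By (6) and Claim 1, $\theta\varepsilon(w)=0$.

Claim 3: $\delta(u)=0$ for all $u$. By (4) and Fact 3, there are $n\in\{0,1\}$ and $w\in\mathbb R^2$ with
$$r-u=na+\mathbb P(w),\qquad \phi^a(r-u)=n\lambda+\pi(w).$$
Take one unit of $u$ and $n$ units of $a$ as integer columns, and one unit of $w$ as a continuous column. Since $\phi^a(a)\le\lambda$, the left-hand side of the inequality at this solution is at most $\phi^a(u)+\phi^a(r-u)$, which is 1 by Proposition 4. So the solution is tight, and (6) and Claim 2 give $\delta(u)+n\delta(a)=0$. The case $u=a$ shows that $\delta(a)=0$. Hence $\delta(u)=0$ for every $u$. $\square$

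The coordinate $0$ can be replaced by another one, which removes the restriction on $r_1+r_2$. Read indices modulo 3, and note that $c_i\ge c_{i+1}$ holds for at least one $i$.

**Corollary 6.** *Let $0<r_1<r_2<1$, let $c_i\ge c_{i+1}$, and let $a=b+[\frac12t_ie^i]$. Then $(\phi^a,\pi^{\mathrm{MIX}})$ is minimal and extreme for $MI(I^2,\mathbb R^2,r)$.*

*Proof.* Here $t_i=c_{i-1}$, and we put $\lambda=\ell(\frac12t_ie^i)=c_{i-1}c_i/(2D)$. Equations (3) say that $b=[c_he^{h-1}-c_{h-1}e^h]$ for every $h$. Adding the cases $h=i$ and $h=i-1$ shows that $2a$ is represented by
$$c_{i-1}e^{i+1}+(c_i-c_{i+1})e^{i-1},$$
which has cost $2\lambda$. The vector $v^{i-1,i,i+1}$ represents $r'$, and its $i$th coordinate is $t_i$. Use these two vectors in Claims 1 and 2 of Proposition 3. The remaining arguments apply with $t_i$, $e^i$, $z_i$ in place of $t_0$, $e^0$, $z_0$. $\square$

## 5 Discussion

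The proof explains the choice of $a$. Symmetry can fail only at points $b+[z]$ with $0\le z\le t$, and $u\mapsto r-u$ acts on these points as $z\mapsto t-z$. The point $a$ corresponds to the midpoint of an edge of this box. Lifting it handles the half $z_0\ge t_0/2$, which contains at least one of $z$ and $t-z$. The condition $r_1+r_2\le1$ serves only to show that two copies of $a$ can be replaced by continuous variables at no extra cost.

The coefficients are also easy to evaluate. Among the representatives of $[z]$ with $i$th coordinate zero, the cheapest is the vector of fractional parts $\{z_j-z_i\}$. By Fact 2,
$$\phi([z])=\frac1D\min_i\sum_j c_j\{z_j-z_i\}.$$
So (4) expresses $\phi^a(u)$ as the least of six explicit numbers.

The arguments of Section 3 do not depend on the number of rows. With more than two rows, however, there are more than two cyclic orderings, and the reduction to a single box no longer applies as it stands. We leave open whether lifting a few variables gives extreme inequalities in that setting.

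## References

[1] O. Amini and M. Manjunath, *Riemann–Roch for sub-lattices of the root lattice $A_n$*, arXiv:1007.2454, 2010.

[2] A. Basu, M. Campêlo, M. Conforti, G. Cornuéjols, and G. Zambelli, *Unique lifting of integer variables in minimal inequalities*, Mathematical Programming **141** (2013); arXiv:1701.06628.

[3] A. Basu, S. S. Dey, and J. Paat, *Non-unique lifting of integer variables in minimal inequalities*, SIAM Journal on Discrete Mathematics **33** (2019); arXiv:1605.06686.

[4] G. Cornuéjols and F. Margot, *On the facets of mixed integer programs with two integer variables and two constraints*, Mathematical Programming **120** (2009), 429–456.

[5] S. S. Dey and L. A. Wolsey, *Lifting group inequalities and an application to mixing inequalities*, CORE Discussion Paper 2009/44, Université catholique de Louvain, 2009.

[6] S. S. Dey and L. A. Wolsey, *Two row mixed-integer cuts via lifting*, Mathematical Programming **124** (2010), 143–174.

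[7] R. E. Gomory and E. L. Johnson, *Some continuous functions related to corner polyhedra, part I*, Mathematical Programming **3** (1972), 23–85.

[8] O. Günlük and Y. Pochet, *Mixing mixed-integer inequalities*, Mathematical Programming **90** (2001), 429–457.

[9] E. L. Johnson, *On the group problem for mixed integer programming*, Mathematical Programming Study **2** (1974), 137–179.

[10] M. Manjunath and B. Sturmfels, *Monomials, binomials, and Riemann–Roch*, arXiv:1201.4357, 2012.
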